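# Compression with Unknown Graphical Constraints: Browsing by Trial and Error

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the search model of Karbasi and Zadimoghaddam, a target drawn from a distribution $P$ is located by membership queries. Each query must be connected in a constraint graph, and any other query returns ERROR. We ask what the search costs when the graph is hidden from the searcher, who knows only that it is $k$-connected.

We answer this up to absolute constant factors for every $k$ and every $P$. If $p_1\ge\dots\ge p_n$, the best deterministic policy uses $\Theta(H(P)+\sum_i p_i\lceil i/k\rceil)$ queries on average, and the best randomized policy uses
$$\Theta\Big(H(P)+\sum_i p_i\min\big\{\lceil i/k\rceil,\ i^{1/\lceil k/2\rceil}+n^{1/k}\big\}\Big).$$
For $k\ge\log n$, the randomized cost is $H(P)+O(1)$. The upper bound rests on the fact that a $k$-connected graph usually survives the deletion of a random $\Omega(n^{-1/\lceil k/2\rceil})$ fraction of its vertices, for odd $k$ as well as even.

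## I. INTRODUCTION

An interactive browser finds the object that a user has in mind by showing sets of objects and asking whether the target is among them. A person cannot answer this for arbitrary sets. Karbasi and Zadimoghaddam [1] model the limitation by a graph on the objects: a connected set receives YES or NO, and any other set receives ERROR. They show that $4H(P)+2$ queries suffice on average on any connected graph.

Their algorithms are given the graph, so the third answer never occurs. But the graph describes the abilities of the user, and a browser that meets a new user may learn of these only when a question is rejected. This suggests the following question:

"How many queries does the search take when the constraint graph is unknown?"

We show that on graphs that are merely connected, or even 2-connected, guessing the objects one at a time is optimal up to a constant factor. Higher connectivity helps, and it helps randomized policies far more than deterministic ones. For the uniform distribution, the optimal costs have the following orders.

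| Connectivity | Known graph | Unknown, deterministic | Unknown, randomized |
|---|---|---|---|
| $1,2$ | $\log n$ | $n$ | $n$ |
| $3,4$ | $\log n$ | $n$ | $n^{1/2}$ |
| $5,6$ | $\log n$ | $n$ | $n^{1/3}$ |
| $k$ | $\log n$ | $n/k+\log n$ | $n^{1/\lceil k/2\rceil}+\log n$ |

We obtain matching bounds for every distribution. They show that the guarantee of [1], a constant multiple of $H(P)+1$, survives the hiding of the graph exactly when $n^{1/k}=O(\log k)$. The transition occurs at $k\sim\log n/\log\log\log n$. Our policies make no attempt to learn the graph, and the lower bounds show that learning it could save only a constant factor.

Section II reviews earlier work. Sections III and IV give the notation and the problem. Section V contains the algorithms and lower bounds, and Section VI concludes.

## II. RELATED WORK

The model is from [1] and was developed further in [2]. Dagan, Filmus, Gabizon and Moran [3] identify a target with $H(P)+1$ comparison and equality queries on average. The vertices of a known connected graph can be ordered so that every prefix is connected, so their bound applies to the model of [1], with one more query to present the target. All these strategies need the graph.

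Graph constraints also appear in group testing [4], where random connected tests are effective [5]. There too the graph is given. Connectivity queries to a hidden graph are studied in [6], [7], with the aim of reconstructing it. The sums $\sum_i p_i i^\rho$ in our bounds are guessing moments, which Arikan [8] related to Rényi entropy.

Our upper bound needs an estimate of network reliability. For edge failures, Lomonosov and Polesskii [9] showed that the cycle with parallel edges is extremal. Harris and Srinivasan [10] showed that, in counting small cuts, odd edge connectivity $c$ gives the exponent belonging to $c+1$. Vertex sampling is studied in [11], [12], [13], in the range where $k$ is at least logarithmic in $n$.

We need the exact exponent for every $k$, including constant $k$. Lemma 5.3 is a vertex counterpart of [9], which we prove as a tool. The main work in Theorem 5.2 is a vertex counterpart of the parity effect of [10]. It uses the standard uncrossing of minimum vertex cuts; the equal halves of crossing cuts appear in the wheel structures described by Pettie and Yin [14]. Counting components together with undominated vertices is an idea of Guha and Khuller [15].

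## III. DEFINITIONS AND NOTATION

The objects form the set $V=[n]=\{1,\dots,n\}$, and the *demand* $P$ satisfies $p_1\ge\dots\ge p_n$. Logarithms are binary, and all implicit constants are absolute. We write $x_+=\max\{x,0\}$,
$$h=\lceil k/2\rceil,\qquad I_j=\{i\in V:2^j\le i<2^{j+1}\}.$$
For a vertex set $F$, we let $N(F)$ be the set of its neighbours outside $F$, and put $N[F]=F\cup N(F)$.

*Definition 1:* A set $A$ is *proper* if it is nonempty and induces a connected subgraph of $G$. For target $t$, the oracle answers ERROR if $A$ is not proper. Otherwise it answers YES if $t\in A$ and NO if $t\notin A$.

*Definition 2:* A *separator* is a set $Z$ such that $G-Z$ has at least two components. A graph is *$k$-connected* if it has no separator of size less than $k$. With this convention a complete graph is $k$-connected for all $k$.

*Definition 3:* A set $S\ne V$ is *safe* if it contains no separator. Then $V\setminus B$ is proper for every $B\subseteq S$.

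*Definition 4:* The *torso* $G\langle X\rangle$ is the graph on $X$ in which two vertices are adjacent when $G$ joins them by a path with no interior vertex in $X$. A set $Z\subseteq X$ separates two vertices of $X$ in the torso exactly when it does so in $G$. Hence torsos of $k$-connected graphs are $k$-connected.

*Definition 5:* A *$q$-random* subset of $X$ contains each element of $X$ independently with probability $q$.

## IV. PROBLEM STATEMENT

A *policy* $f$ chooses its next query $A_j$ from $P$, $k$ and the previous answers. It has no other access to $G$. As in [1], the search ends when the target is presented alone, so its cost is
$$C_f(G,t)=\min\{j:A_j=\{t\}\}.$$
Rejected queries are counted. The graph is fixed before the target is drawn and before the policy tosses any coins.

**SEARCH WITH UNKNOWN CONSTRAINTS:** Given $P$ and $k$, choose $f$ to minimize
$$\max_G\ \sum_{t\in V}p_t\,\mathbb E\,C_f(G,t),$$
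where $G$ ranges over the $k$-connected graphs on $V$.

Let $\mathrm{Det}_k(P)$ and $\mathrm{Rand}_k(P)$ be the optimal values for deterministic and randomized policies. Both are at least $H(P)$, as the complete graph shows.

We assume $2\le k<n$. For $k=1$ both values are $\Theta(\sum_i ip_i)$: singleton queries give the upper bound, and our lower bound for $k=2$ applies.

## V. MAIN RESULTS

We first settle the deterministic problem. We then show that large random sets are safe, build a randomized policy on this fact, and prove that it is optimal up to a constant factor.

### A. Deterministic Policies: The Role of Rank

For each $m\le n$, fix a binary prefix code on $[m]$ in which object $i$ has length
$$\Big\lceil\log\frac{2}{p_i+1/m}\Big\rceil\le\min\{\log(1/p_i),\log m\}+2.$$
It exists by Kraft's inequality. Both of our policies use the following subroutine.

---
**Algorithm 1** Probe$(S,m)$, for $S\subseteq[m]$

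1. Submit the *opening query* $V\setminus S$. Return unless the answer is NO.
2. Read the target's codeword. For bit $j$, submit $V\setminus B$, where $B$ consists of the members of $S$ whose $j$-th bit is 1. If the answer is ERROR, abandon the decoding and return.
3. Submit the decoded target alone.
---

If $S$ is safe and contains $t$, the probe succeeds, using at most $\log(1/p_t)+3$ queries after the opening query. The *blocks* $\{1,\dots,k-1\},\{k,\dots,2k-2\},\dots$ are always safe.

*Theorem 5.1:* For every demand $P$,
$$\sum_i p_i\Big\lceil\frac{i}{k+1}\Big\rceil\le \mathrm{Det}_k(P)\le H(P)+3+\sum_i p_i\Big\lceil\frac{i}{k-1}\Big\rceil .$$

*Proof:* For the upper bound, probe the blocks in order with $m=n$.

For the lower bound, we build a graph while running the policy. Each vertex is *fresh*, *core* or *pendant*, and initially all are fresh. The fresh and core vertices form a clique. Each pendant vertex has exactly $k$ neighbours, all in the core. Such a graph is $k$-connected. A query $A$ is handled as follows.

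1. If $A$ has no fresh vertex, change nothing. Answer NO if $A$ is proper, and ERROR otherwise.
2. If $A$ contains a fresh vertex $v$ and misses at least $k$ fresh vertices, move $k$ of the missed ones to the core and make $v$ a pendant vertex attached to them. Answer NO if $A=\{v\}$, and ERROR otherwise.
3. Otherwise, move the fresh vertices missed by $A$ to the core. Answer YES if $A$ is proper, and ERROR otherwise. If $A$ is a singleton, also move its vertex to the core and stop, since no fresh vertex remains.

Later changes do not affect whether these queries are proper. In case 1, edges between non-fresh vertices never change. In case 2, $v$ stays isolated in $A$. In case 3, $A$ is proper exactly when each of its pendant vertices has a neighbour in $A$, and future pendant vertices have all their neighbours in $A$.

Thus, in the final graph, a target produces the answers above for as long as it is fresh. It is not found before the query at which it ceases to be fresh. Each query removes at most $k+1$ fresh vertices, so for every $T$ at most $(k+1)T$ targets have cost at most $T$. Since the $p_i$ are nonincreasing, the bound follows. ■

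### B. Random Deletions: The Role of Parity

*Theorem 5.2:* There is an absolute constant $c_0$ such that, if $G$ is $k$-connected, $X\subseteq V$, and $S$ is a $q$-random subset of $X$, then
$$\Pr[S\text{ is not safe}]\le |X|(c_0q)^h+nq^k .$$

*Proof:* It suffices to show that, in every $k$-connected graph on $n$ vertices, a $q$-random subset $S$ of all the vertices satisfies
$$\Pr[S\text{ contains a separator}]\le n(c_0q)^h. \tag{1}$$

To see this, apply (1) to $G\langle X\rangle$. Suppose that a separator $Z\subseteq S$ of $G$ is not a separator of the torso. Then some component of $G-Z$ misses $X$. It is a component of $G-X$ whose neighbourhood has at least $k$ vertices and lies in $S$. The probability that such a component exists is at most $nq^k$. This event cannot occur when $X=V$, and in that case the term $nq^k$ covers the event $S=V$.

We now prove (1). We may assume that $G$ is not complete, so $n\ge k+2$.

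The *pieces* of $S$ are the components of $G-S$ and the singletons $\{u\}$ with $N[u]\subseteq S$. Let $\nu=\nu(S)$ be their number, so $\nu(V)=n$. A piece $K$ *touches* $v\in S$ if $v\in N[K]$. Let $d_v\ge1$ be the number of pieces that touch $v$. Restoring $v$ replaces these pieces by one component, and therefore
$$\nu(S)-\nu(S-v)=d_v-1.$$
In particular $\nu$ is monotone, and $\nu\ge2$ whenever $S$ contains a separator.

When $\nu\ge2$, let $\partial K$ be the set of vertices $v\in S$ touched by $K$ that either have $d_v\ge2$ or have a neighbour outside $N[K]$. If $N[K]\ne V$, the vertices of the second kind form a separator. If $N[K]=V$, then $K$ cannot be a component, so $S=V=\partial K$. Hence $|\partial K|\ge k$, and $\partial K$ is a separator if equality holds. Put
$$J=\sum_K|\partial K|,\qquad J_2=\sum_{v:\,d_v\ge2}d_v,$$
with $J=0$ when $\nu=1$. Finally, let $\psi=qe^{1-q}$. This function increases from 0 to 1 on $[0,1]$ and satisfies $q\psi'=(1-q)\psi$.

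*Lemma 5.3:* For every nonnegative function $w$,
$$\mathbb E[w(\nu)J_2]\ge(1-q)\,\mathbb E[w(\nu)J]. \tag{2}$$
Moreover, $S$ contains a separator with probability at most $n^2\psi^k$.

*Proof:* Consider the triples $(S,K,v)$ with $\nu(S)\ge2$ and $v\in\partial K$. Call such a triple *shared* if $d_v\ge2$, and *private* otherwise. Thus $J_2$ counts the shared triples of $S$.

For a private triple, choose a neighbour $u\notin N[K]$ of $v$. No piece other than $K$ touches $v$, so $u$ belongs to no piece. Hence $u\in S$, and $u$ is adjacent to a component $K''\ne K$ of $G-S$. Let $K'\subseteq K\cup\{v\}$ be the component containing $v$ after $v$ is restored. The component $K''$ is unchanged, so $(S-v,K',u)$ is a shared triple with the same value of $\nu$.

This map is injective, because $v$ is the only neighbour of $u$ in $K'$, and $K$ is the only piece of $S$ touching $v$. The outcome $S$ has $q/(1-q)$ times the probability of $S-v$. Therefore $\mathbb E[w(J-J_2)]\le\frac q{1-q}\mathbb E[wJ_2]$, which is (2).

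For any set function $\phi$, differentiation gives the Margulis–Russo identity
$$q\frac{d}{dq}\mathbb E\phi(S)=\mathbb E\sum_{v\in S}\big(\phi(S)-\phi(S-v)\big). \tag{3}$$
Take $\phi=\binom\nu2$. For $2\le d\le\nu$,
$$\binom\nu2-\binom{\nu-d+1}2=\frac{d(\nu-1)+(d-2)(\nu-d)}2\ge\frac{d(\nu-1)}2.$$
By (2), the right side of (3) is then at least $(1-q)k\,\mathbb E\phi$. So $\psi^{-k}\mathbb E\phi$ is nondecreasing in $q$. It equals $\binom n2$ at $q=1$, and the last assertion follows. ■

Let $g=\mathbb E[\nu-1]$, which bounds the probability in (1). By (3) and (2),
$$q\frac{dg}{dq}=\frac12\mathbb E\Big[J_2+\sum_{v\in S}(d_v-2)_+\Big]\ge\frac{1-q}2\,\mathbb E\Big[J+\sum_{v\in S}(d_v-2)_+\Big]. \tag{4}$$
For even $k$ the right side is at least $(1-q)hg$. Hence $g\le n\psi^h$, which proves (1).

For odd $k$, each piece with $|\partial K|=k$ leaves $J$ one unit short. The next lemma lets us charge these shortfalls to a few vertices.

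*Lemma 5.4:* Let $k$ be odd. There are sets $X_z$, $z\in V$, with $\sum_z|X_z|\le18(k+1)^5n$ and the following property. Every separator $Z$ of size $k$ contains a vertex $z$, called its *hub*, such that $Z\subseteq X_z$ and $Z$ is a separator of $G\langle X_z\rangle$.

*Proof:* Fix $k+1$ vertices as roots, so that each $Z$ avoids some root. We make the following construction for each root $r$.

Every nonempty set $F$ with $r\notin N[F]$ has $|N(F)|\ge k$. Call it *tight* if equality holds. If tight sets $F$ and $Y$ meet, then $F\cap Y$ and $F\cup Y$ are tight, and
$$N[F\cap Y]=N[F]\cap N[Y]. \tag{5}$$
Indeed, $N[F\cup Y]=N[F]\cup N[Y]$, and the inclusion $\subseteq$ in (5) is clear. Counting gives $|N(F\cap Y)|+|N(F\cup Y)|\le2k$, which forces equality throughout.

Let $\mathcal L$ be a maximal family of tight sets of which any two are nested or disjoint. Then $|\mathcal L|\le2n$. Below, a *member* means a member of $\mathcal L$.

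*Step 1: Bags.* For each member $Y$, choose $Q\subseteq Y$ of size $\min\{|Y|,k+1\}$. For each $v\in Q$, use Menger's theorem to choose $k$ internally disjoint paths from $v$ to $r$. For any tight $F\ni v$, the set $N(F)$ consists of one vertex from each of these paths. The earlier vertices of the path lie in $F$, and the later ones lie outside $N[F]$.

The *bag* of $Y$ consists of $r$, the set $Q$, and, on each chosen path, the vertex of $N(Y)$ together with its predecessor and successor. It has at most $3(k+1)^2$ vertices.

Say that a tight set $F$ is *close* to $Y$ if they meet, $F\subseteq N[Y]$ and $Y\subseteq N[F]$. In that case $|Y\setminus F|\le k$, so $F$ contains some $v\in Q$. On each path from $v$, the positions of $N(F)$ and $N(Y)$ differ by at most one. So the bag of $Y$ contains $N(F)$, the root, and a vertex of $F$.

*Step 2: Uncrossed sets.* A member $Y$ *protrudes* from a tight set $F$ if it meets $F$ and $Y\not\subseteq N[F]$. It *crosses* $F$ if, in addition, $F\not\subseteq N[Y]$. We claim that a tight set $F$ crossed by no member is close to a member.

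Let $\tilde F$ be the union of $F$ with all members that meet $F$ and lie in $N[F]$. It is tight. A member that meets $\tilde F$ but is not contained in it must meet $F$, and therefore protrudes from $F$.

If no member protrudes, maximality gives $\tilde F\in\mathcal L$, and $F$ is close to $\tilde F$. Otherwise let $Y$ be a minimal protruding member. Every member that meets $Y\cap\tilde F$ either contains $Y$ or lies in $Y\cap\tilde F$. Hence $Y\cap\tilde F\in\mathcal L$. Since $Y$ does not cross $F$, we have $F\subseteq N[Y]$, and (5) shows that $F$ is close to $Y\cap\tilde F$.

*Step 3: Two halves.* Let $Z$ be a separator of size $k$ avoiding $r$, and let $F$ be a component of $G-Z$ avoiding $r$. Then $F$ is tight and $N(F)=Z$. We find disjoint sets $U,W\subseteq Z$ of equal size such that each of $Z\setminus U$ and $Z\setminus W$ lies in a bag. One of the two bags will also contain a vertex of $F$.

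If no member crosses $F$, take $U=W=\emptyset$. Assume now that some member crosses $F$.

Let $Y$ be any minimal protruding member. A member meeting $F\cap Y$ either contains $Y$ or lies in $Y\cap N[F]\subseteq N[F\cap Y]$. So no member crosses $F\cap Y$. By Steps 1 and 2 and (5),
$$\text{some bag contains } Z\cap N[Y] \text{ and a vertex of } F. \tag{6}$$

Suppose first that there are two minimal protruding members $Y_1,Y_2$. They are disjoint. Put $U_i=Z\cap Y_i$, $F_i=F\cup Y_i$ and $D=Y_1\setminus N[F]\ne\emptyset$. Since $F_1\cap F_2=F$, equation (5) shows that $D$ has no neighbour in $F_2$. Hence
$$N(D)\subseteq U_1\cup(N(F_1)\setminus U_2).$$
As $U_2\subseteq N(F_1)$, this gives $k\le|U_1|+k-|U_2|$. By symmetry $|U_1|=|U_2|$, and so the inclusion is an equality. Therefore $Z\setminus U_2\subseteq N[Y_1]$, and likewise $Z\setminus U_1\subseteq N[Y_2]$. By (6), the sets $U_1,U_2$ are as required.

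Otherwise the protruding members form a chain. Let $Y_1$ be the smallest of them, and let $Y_2$ be the largest one that crosses $F$. Then $Y_1$ also crosses $F$.

A member $Y$ crossing $F\cup Y_2$ would protrude from $F$ and strictly contain $Y_2$. It would then satisfy $F\cup Y_2\subseteq N[Y]$, a contradiction. So some bag contains $N(F\cup Y_2)\supseteq Z\setminus Y_2$.

For any $Y$ crossing $F$, put $U_Y=Z\cap Y$ and $W_Y=Z\setminus N[Y]$. Then $W_Y\subseteq N(F\cup Y)$ and $U_Y\subseteq N(F\cap Y)$. Using (5), we also have
$$N(Y\setminus N[F])\subseteq U_Y\cup(N(F\cup Y)\setminus W_Y),$$
$$N(F\setminus N[Y])\subseteq W_Y\cup(N(F\cap Y)\setminus U_Y).$$
Both left sides have at least $k$ elements, so $|U_Y|=|W_Y|$. From $Y_1$ to $Y_2$, the set $U_Y$ can only grow and $W_Y$ can only shrink. Hence neither changes. Take $U=U_{Y_2}$ and $W=W_{Y_1}$, and apply (6) to $Y_1$.

*Step 4: Hubs.* Since $k$ is odd, some $z\in Z$ lies outside $U\cup W$, and hence in both bags. Let $X_z$ be the union of all bags containing $z$, over all roots. It contains $Z$, the root $r$ and a vertex of $F$, so $Z$ separates its torso. Finally, $\sum_z|X_z|$ is at most the sum of the squared bag sizes, which is at most $2n(k+1)\cdot9(k+1)^4$. ■

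We can now prove (1) for $k=2h-1\ge3$. Fix one hub for each separator of size $k$. Let $M$ count the vertices that are hubs of such separators contained in $S$, and let $\theta$ count the pieces with $|\partial K|=k$. Each of these pieces touches the hub of $\partial K$, so
$$\theta\le2M+\sum_{v\in S}(d_v-2)_+ .$$
Also $J\ge(k+1)(\nu-1)-\theta$. Regarding $g$ as a function of $\psi$, we obtain from (4)
$$\psi\frac{dg}{d\psi}\ge hg-\mathbb EM. \tag{7}$$

For $z$ to be counted by $M$, the set $S$ must contain both $z$ and a separator of the $(k-1)$-connected graph $G\langle X_z\rangle-z$. These events are independent, and $q\le\psi$. Lemma 5.3 therefore gives
$$\mathbb EM\le\sum_z\min\{\psi,\ |X_z|^2\psi^{2h-1}\}.$$
For $L>0$, splitting the integral at $x^{h-1}=1/L$ gives
$$\int_0^\infty\min\{x,L^2x^{2h-1}\}\,x^{-h-1}\,dx=\frac{2L}{h-1}.$$
Multiply (7) by $\psi^{-h-1}$ and integrate up to $\psi=1$, where $g=n-1$. The result is
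$$g\,\psi^{-h}\le n+2\sum_z|X_z|\le37(2h)^5n .$$
Since $\psi\le eq$, this proves (1) with an absolute constant $c_0$. ■

### C. A Randomized Search Algorithm

Define
$$\gamma(i)=\min\{\lceil i/k\rceil,\ i^{1/h}+n^{1/k}\},\qquad\Gamma_k(P)=\sum_ip_i\gamma(i).$$
Fix an integer $\kappa\ge\max\{2,2c_0\}$. Algorithm 2 probes random partitions of the most likely objects. The index $a$ sets how many objects take part, and $b$ sets how finely they are divided.

---
**Algorithm 2** Search by trial and error

**for** $R=0,1,2,\dots$, until the target is found, **do**

1. Probe the first $2^R$ blocks (or all, if there are fewer), with $m=n$.
2. For each pair of integers $a\ge(\log n)/k$ and $b\ge0$ with $a+4b=R$, make *attempt* $(a,b)$:
   - Set $m=\min\{n,2^{ah}\}$ and $s=\kappa2^{a+3b}$.
   - Colour $[m]$ independently and uniformly with $s$ colours.
   - Run Probe$(S,m)$ on each colour class $S$.
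---

*Theorem 5.5:* For every demand $P$, we have $\mathrm{Rand}_k(P)\le H(P)+O(\Gamma_k(P))$.

*Proof:* For $k=2$ this follows from Theorem 5.1. Let $k\ge3$, so that $h\ge2$ and $k-h\ge h/2$. Fix $G$, and regard all colourings as drawn in advance. We count three kinds of queries.

*The successful decoding* costs at most $H(P)+3$ on average, including the final query.

*An abandoned decoding* requires $V\setminus S$ to be proper while one of its supersets is not. Then some $v\in S$ has $N[v]\subseteq S$. All degrees are at least $k$, so in attempt $(a,b)$ this has probability at most $ms^{-k}\le2^{-ah/2-b}$. An attempt starts at most one decoding, of length at most $ah+2$. The expected total is therefore at most
$$\sum_{a,b\ge0}(ah+2)2^{-ah/2-b}=O(1).$$

*The opening queries* in round $R$ number at most $(2\kappa+1)2^R$. Let $\rho_t$ be the round in which target $t$ is found. It remains to show that $\sum_tp_t\mathbb E2^{\rho_t}=O(\Gamma_k(P))$. The blocks guarantee
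$$2^{\rho_t}\le4\lceil t/k\rceil. \tag{8}$$

Fix $j$ and let $a=\lceil\max\{(\log n)/k,\ (j+1)/h\}\rceil$. Then $2^a=O(2^{j/h}+n^{1/k})$, and every attempt $(a,b)$ colours all of $I_j$. By Theorem 5.2, a given class $S$ in this attempt is unsafe with probability at most
$$2^{ah}(c_0/s)^h+ns^{-k}\le2^{-6b}.$$

If $t\in I_j$ and $\rho_t>a+4b$, then the class of $t$ in this attempt is unsafe. By (8), we need only consider $a+4b\le j+1$. In that range, $\lambda=2^j/s$ is at least $1/(2\kappa)$. The binomial variable $|S\cap I_j|$ has mean at most $\lambda$, so its fourth moment is at most $\lambda^4+6\lambda^3+7\lambda^2+\lambda=O(\lambda^4)$. Hölder's inequality gives
$$\sum_{t\in I_j}\Pr[\rho_t>a+4b]\le s\,\mathbb E\big[|S\cap I_j|\,\mathbf 1_{S\text{ unsafe}}\big]=O(2^j2^{-9b/2}).$$
Consequently,
$$\sum_{t\in I_j}\mathbb E2^{\rho_t}\le2^{j+a}+\sum_{b\ge0}2^{a+4b+4}\,O(2^j2^{-9b/2})=O(2^{j+a}).$$
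Together with (8), this bounds the left side by $O(2^j\gamma(2^j))$.

Finally, $p_t\le p_{2^j}$ on $I_j$. The function $\gamma$ is nondecreasing and satisfies $\gamma(2i)\le2\gamma(i)$. Thus, for $j\ge1$,
$$2^jp_{2^j}\gamma(2^j)\le4\sum_{t\in I_{j-1}}p_t\gamma(t).$$
Summing over $j$ completes the proof. ■

### D. A Matching Lower Bound

*Theorem 5.6:* For every demand $P$, we have $\mathrm{Rand}_k(P)=\Omega(\Gamma_k(P))$. Hence $\mathrm{Rand}_k(P)=\Theta(H(P)+\Gamma_k(P))$.

*Proof:* We bound the expected cost of an arbitrary policy on two random $k$-connected graphs. The first lemma accounts for whatever the policy learns from ERROR answers.

Suppose that each set $A$ is assigned a *default* answer, YES or NO, that does not depend on the graph. Singletons are assigned NO. Let $\mathrm{ex}(A)$ be the set of targets that contradict the default: it is $A$ for NO, and $V\setminus A$ for YES.

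*Lemma 5.7:* Let $\mu$ be a distribution on $V$, let $G$ be a random graph, and let $T\ge1$ be an integer. Suppose that, for every fixed family of at most $T$ sets $A_l$ with $\mu(\bigcup_l\mathrm{ex}(A_l))\ge1/2$, the probability that all $A_l$ are proper is at most $4^{-T}$. Then every policy satisfies
$$\sum_t\mu_t\Pr[C_f(G,t)>T]\ge1/4.$$

*Proof:* Fix the policy's coins. Run it for $T$ steps, answering ERROR to improper sets and giving the default answer to proper ones. There are at most $2^T$ possible transcripts, and each specifies a family of sets that must be proper. By a union bound, with probability at least $1/2$ the proper queries of the actual transcript satisfy $\mu(\bigcup_l\mathrm{ex}(A_l))<1/2$. A target $t$ outside this union produces the same transcript, and $\{t\}$ is not among its queries. ■

*Lemma 5.8:* $\mathrm{Rand}_k(P)=\Omega(\sum_ip_ii^{1/h})$.

*Proof:* Arrange positions $1,\dots,n$ on a cycle, and join positions at cyclic distance at most $h$. For each $j$, place the objects of $I_j$ on the positions $I_j$ in uniformly random order. A *gap* of $A$ is a maximal run of at least $h$ consecutive positions outside $A$. A nonempty set is proper exactly when it has at most one gap. In particular, the graph is $2h$-connected.

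Consider a group $I=I_j$ of full size $m=2^j$. Let $T=\lfloor2^{-13}m^{1/h}\rfloor$, and suppose that $T\ge1$. Then $hT\le m/8$. Let $\mu$ be uniform on $I$, and let the default be YES exactly when $|A\cap I|>m/2$.

Take a family as in Lemma 5.7. Choose disjoint sets $B_l\subseteq\mathrm{ex}(A_l)\cap I$ of total size at least $m/2$. Within the positions $I$, reveal $\lfloor m/(8h)\rfloor\ge m/(16h)$ disjoint windows of $2h$ consecutive positions, one window at a time. At most $m/4$ objects are revealed.

Call a window a *hit* if, for some $l$, its first half lies in $B_l$ and its second half avoids $\mathrm{ex}(A_l)$. Its midpoint is then an end of a gap of $A_l$. So if all $A_l$ are proper, there are at most $2T$ hits.

Let $b_l$ count the unrevealed elements of $B_l$ before a given window. Then $\sum_l(b_l-h)_+\ge m/8$. Moreover, at least $m/4$ unrevealed objects of $I$ always lie outside $\mathrm{ex}(A_l)$. By convexity, the conditional probability of a hit is at least
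$$\sum_l\Big(\frac{(b_l-h)_+}{m}\Big)^h4^{-h}\ge T(32T)^{-h}.$$
Over all windows, these bounds add up to at least $T\,256^h/(16h)\ge16T$. Hence $\mathbb E\,2^{-\#\text{hits}}\le e^{-8T}$. The probability of at most $2T$ hits is thus at most $4^Te^{-8T}\le4^{-T}$.

Lemma 5.7 gives
$$\sum_{t\in I}\mathbb EC_f(G,t)\ge m(T+1)/4=\Omega(m^{1+1/h}),$$
and this also holds when $T=0$. Each object of $I_j$ is at least as likely as each object of $I_{j+1}$. So $I_j$ contributes $\Omega(\sum_{i\in I_{j+1}}p_ii^{1/h})$ to the average cost. Every nonempty group after $I_0$ follows a full group, and the term $i=1$ is at most 1. Summing proves the lemma. ■

The second construction uses unlikely objects as traps around the likely ones.

*Lemma 5.9:* $\mathrm{Rand}_k(P)=\Omega(\sum_ip_i\min\{\lceil i/k\rceil,n^{1/k}\})$.

*Proof:* Let $c>0$ be a small absolute constant. Let $\mathcal T$ consist of the numbers $T\in\{1,2,4,\dots\}$ with $T\le cn^{1/k}$ and $p_{32kT}>0$. If $\mathcal T$ is empty, the sum in the lemma is $O(1)$ and there is nothing to prove. Put $\tau_T=100k(8T)^k$. Since $T^k\le c^kn$, we can choose $c$ so that
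$$\sum_{T\in\mathcal T}\tau_T\le\frac n{40k},\qquad kT\le\frac n{2000}\quad(T\in\mathcal T).$$

Let $X=[\lceil n/20\rceil]$ and $Y=V\setminus X$. For $T\in\mathcal T$, put $m=32kT$ and define a distribution on $X$ by
$$\mu^T_i=\frac{\min\{p_i,p_m\}}{w_T},\qquad w_T=\sum_{i\in X}\min\{p_i,p_m\}.$$
Because the $p_i$ are nonincreasing,
$$\mu^T_i\le\frac1m,\qquad w_T\ge\frac1{20}\sum_{i\ge m}p_i. \tag{9}$$

Assign the objects of $Y$ to $|Y|$ slots by a uniformly random bijection. For each $T\in\mathcal T$, there are $\tau_T$ *trap slots of level $T$*. The remaining slots are *path slots*, numbered consecutively from 1. The edges are as follows.

- Path slots at distance at most $k$ are adjacent.
- Object $i\in X$ is adjacent to path slots $i,\dots,i+k-1$.
- Each trap of level $T$ independently draws $k$ samples from $\mu^T$ and is adjacent to them. If there are repetitions, its neighbourhood is completed to $k$ distinct objects of $X$.

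The path slots induce a $k$-connected graph, and adding a vertex with $k$ neighbours preserves this property. So $G$ is $k$-connected. Note that $X$ is independent, and each object of $Y$ has at most $k$ neighbours in $X$.

Call $A$ *large* if $|A\cap Y|>n/(20k)$, and *small* otherwise. The default is YES for large sets and NO for small ones. Fix $T\in\mathcal T$ and a family as in Lemma 5.7, with $\mu=\mu^T$. One of two cases holds.

*Case 1: The complements of the large sets cover $\mu$-mass at least $1/4$.* For the large $A_l$, choose disjoint sets $B_l\subseteq X\setminus A_l$ of total mass at least $1/4$. Reveal the samples and the occupant of each trap of level $T$ in turn. By (9) and convexity, the samples are distinct and lie in a single $B_l$ with probability at least
$$\sum_l(\mu(B_l)-k/m)_+^k\ge T(8T)^{-k}.$$
Given this and the past, the occupant belongs to $A_l$ with probability at least $1/(40k)$. It is then isolated in $A_l$, so $A_l$ is improper. All the sets are therefore proper with probability at most $e^{-5T/2}\le4^{-T}$.

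*Case 2: The small sets cover $\mu$-mass at least $1/4$.* By (9), they contain at least $8kT$ objects of $X$. At least $7kT$ of these lie in small sets that are not singletons. If those sets are proper, each such object has a neighbour from $Y$ in its set. So either they are never all proper, or together they contain $7T$ distinct objects of $Y$. In the latter case, fix $7T$ such objects $y$, and for each a small non-singleton set $A(y)\ni y$ of the family.

Reveal their slots in turn. Call $y$ *bad* if it occupies a trap, one of the first $|X|+k$ path slots, or a path slot within distance $2k$ of an earlier one. Otherwise call it *good*. At most $n/10$ slots make $y$ bad, and at least $n/2$ slots remain unrevealed throughout the argument. So each $y$ is bad with conditional probability at most $1/5$. If $\beta$ is the number of bad objects, then $\mathbb E4^\beta\le(8/5)^{7T}$.

The good objects have disjoint closed neighbourhoods. Hence at least $7T-2\beta$ of them have no revealed neighbour. Reveal their neighbours in turn. Each such $y$ has at most $2k$ neighbours, and each neighbour lies in $A(y)$ with conditional probability at most $1/(10k)$. So $y$ is isolated in $A(y)$ with conditional probability at least $1/2$. All the sets are therefore proper with probability at most
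$$\mathbb E\,2^{-(7T-2\beta)}\le(4/5)^{7T}\le4^{-T}.$$

Lemma 5.7 thus applies to the same random graph for every $T\in\mathcal T$. Let $C$ be the cost when the target is drawn from $P$. Since $p_i\ge w_T\mu^T_i$, inequality (9) gives
$$\Pr[C>T]\ge\frac1{80}\sum_{i\ge32kT}p_i .$$
Substituting this into $\mathbb EC\ge1+\frac12\sum_{T\in\mathcal T}T\Pr[C>T]$ proves the lemma. ■

Since $\gamma(i)\le i^{1/h}+\min\{\lceil i/k\rceil,n^{1/k}\}$, Lemmas 5.8 and 5.9 prove the theorem. ■

For the uniform demand, Theorems 5.1 and 5.5 and Lemma 5.8 give the table in Section I. For $k\ge\log n$ we have $\gamma\le6$, so $\mathrm{Rand}_k(P)\le H(P)+O(1)$ for every demand. A constant-factor guarantee needs slightly less connectivity.

*Corollary 5.10:* Along any sequence of pairs $(n,k)$, the bound $\mathrm{Rand}_k(P)=O(H(P)+1)$ holds uniformly in $P$ if and only if $n^{1/k}=O(\log k)$. Here the constants may depend on the sequence.

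*Proof:* Put $y=n^{1/k}$, and suppose that $y=O(\log k)$. For $i\le k$ we have $\gamma(i)=1$. For $i>k$ we have $y=O(\log i)$. Also $i^{1/h}\le4$ if $\log i\le k$, and otherwise $i^{1/h}\le y^2=O(k)=O(\log i)$. Thus $\gamma(i)=O(1+\log i)$. Since $p_i\le1/i$, we have $\sum_ip_i\log i\le H(P)$, and Theorem 5.5 applies.

For the converse, we may assume $y\ge2$. Let $P$ be uniform on the first $k\lfloor y\rfloor\le n$ objects. Then $\Gamma_k(P)\ge y/2$ and $H(P)\le\log k+\log y$. Theorem 5.6 forces $y=O(\log k)$. ■

## VI. CONCLUSION

We determined, for every demand and up to absolute constant factors, the cost of searching with connected queries on an unknown $k$-connected graph. A deterministic policy can do essentially no better than test about $k$ objects at a time. A randomized policy pays the entropy plus $O(\Gamma_k(P))$, and no policy improves on this by more than a constant factor. Once $k\ge\log n$, hiding the graph costs only a constant number of additional queries on average.
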